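# Kantorovich constants of Newton's method for optimization problems on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Mahony's Newton method for a function on a Lie group, and its symmetrized version, under an affine covariant $L$-Lipschitz condition on the left-trivialized Hessian in the ball of radius $1/L$ about the initial point. Let $\beta$ be the length of the first step. We ask whether a bound $L\beta\le\lambda$, with $\lambda>0$ independent of the function, forces convergence to a critical point within distance $2\beta$. Such a $\lambda$ exists if and only if the Lie algebra $\mathfrak g$ is Abelian. For positive definite initial Hessians, it exists if and only if $\mathfrak g$ is compact. In the latter case, for non-Abelian $\mathfrak g$ with an invariant inner product, the best $\lambda$ has exact order $1/\log\dim[\mathfrak g,\mathfrak g]$. In particular, the Kantorovich criterion stated for Mahony's method by Wang and Li fails whenever $\mathfrak g$ is non-Abelian. A corrected criterion, valid on every Lie group, is provided.

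**Keywords:** Newton's method, Lie group, Lipschitz condition, Kantorovich's theorem, triangular truncation

## 1 Introduction

Several problems of numerical linear algebra amount to minimizing a function $\phi$ on a Lie group $G$. A standard instance is Brockett's formulation of the symmetric eigenvalue problem [4]. Newton's method for such problems can be run along one-parameter subgroups. Let $\mathfrak g$ be the Lie algebra of $G$, equipped with an inner product, and let $D_u$ denote differentiation along the left invariant vector field of $u\in\mathfrak g$. Define the gradient $f(x)\in\mathfrak g$ and the Hessian $H_x:\mathfrak g\to\mathfrak g$ by

$$\langle f(x),w\rangle=D_w\phi(x),\qquad \langle H_xv,w\rangle=\theta D_wD_v\phi(x)+(1-\theta)D_vD_w\phi(x),\tag{1.1}$$

and consider the iteration

$$x_{n+1}=x_n\cdot\exp v_n,\qquad v_n=-H_{x_n}^{-1}f(x_n).\tag{1.2}$$

For $\theta=1$ this is Mahony's method [11], as formulated in [16, Algorithm 4.1]. For $\theta=\frac12$ it is the symmetrized method studied by Mahony and Manton [12], which is the Riemannian Newton method [15] when the metric is bi-invariant. For smooth $\phi$, both converge quadratically near a nondegenerate critical point.

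In a vector space, Kantorovich's theorem [9] certifies convergence without any knowledge of the solution. In its affine covariant form [5], the Lipschitz constant $L$ is that of $H_{x_0}^{-1}H_x$. With $\beta=\|v_0\|$, the inequality $L\beta\le\frac12$ gives convergence to a solution within distance $2\beta$, however ill-conditioned $H_{x_0}$ is. In the Riemannian versions [1, 6], derivatives at different points are compared by parallel transport.

On a Lie group one can compare them by left translation instead. Wang and Li [16, Theorem 3.1] proved Kantorovich's theorem in this form for the method of Owren and Welfert [14]. That method applies to any mapping $f:G\to\mathfrak g$ and uses its differential $\mathrm df_x$ in place of $H_x$. Refinements under other Lipschitz conditions appear in [2, 3, 7]. The same criterion is stated for Mahony's method in [16, Theorem 4.1], on the basis of the identity $H_x=\mathrm df_x$. However, the proof of that identity interchanges two left invariant vector fields [16, (4.8)], and the two operators in fact differ by a bracket term. This term vanishes at critical points, but a semilocal theorem starts away from them.

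This leads to a question which, to our knowledge, has not been considered. *On which Lie groups does the Lipschitz condition on $H_{x_0}^{-1}H_x$ yield a Kantorovich theorem for (1.2), and what replaces the constant $\frac12$?*

We answer it for both values of $\theta$, with the Lipschitz condition imposed on the ball of radius $1/L$ and the limit required to lie within $2\beta$ of $x_0$. For arbitrary invertible $H_{x_0}$, no positive constant works unless $\mathfrak g$ is Abelian. For positive definite $H_{x_0}$, the case relevant to minimization, a positive constant works exactly when $\mathfrak g$ is compact. If moreover the inner product is invariant and $d=\dim[\mathfrak g,\mathfrak g]>0$, the best constant lies between $1/(700\log d)$ and $30/\log d$. Thus it has order $1/\log N$ on $SO(N)$ with the Frobenius inner product. The logarithm comes from triangular truncation of matrices, for which we use ideas of Kahan [8] and McIntosh [13].

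Section 2 contains the definitions and two lemmas. The convergence criteria are proved in Section 3. In Section 4 we construct the counterexamples and complete the classification (Theorem 4.1).

## 2 Notions and preliminaries

We refer to [10] for standard facts on Lie algebras. Throughout, $G$ is a finite-dimensional real Lie group with identity $e$, $\phi\in C^2(G)$, and

$$\theta\in\{\tfrac12,1\},\qquad \tau:=\theta-\tfrac12 .$$

Operators on $\mathfrak g$ carry the operator norm, and $A^T$ is the adjoint of $A$. We call $A$ *positive definite* if its symmetric part is. The inner product is *invariant* if every $\operatorname{ad}_u=[u,\cdot]$ is skew-symmetric, and $\mathfrak g$ is *compact* if it admits an invariant inner product. Put

$$\mu:=\max_{\|u\|,\|v\|\le1}\|[u,v]\|,\qquad d:=\dim[\mathfrak g,\mathfrak g].$$

Write $\mathrm df_xv=D_vf(x)$. Since $D_vD_w-D_wD_v=D_{[v,w]}$, formula (1.1) gives

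$$H_xv=\mathrm df_xv-\theta\operatorname{ad}_v^Tf(x)=S_xv-\tau\operatorname{ad}_v^Tf(x).\tag{2.1}$$

Here $S_x$ is the symmetric part of both $H_x$ and $\mathrm df_x$. It is the ordinary Hessian of $z\mapsto\phi(x\cdot\exp z)$ at $0$. For $\theta=1$ we have $H_x=\mathrm df_x^T$.

We use the distance and the Lipschitz condition of [16]. Thus $\varrho(x,y)$ is the infimum of $\sum\|u_i\|$ over all finite factorizations $y=x\cdot\exp u_1\cdots\exp u_j$, and $C_r(x)$ is the open $\varrho$-ball of radius $r$. The distance $\varrho$ is left invariant and induces the topology of $G$, so it is complete. It is at least the left invariant Riemannian distance.

**Definition 2.1.** An operator-valued mapping $T$ on $G$ satisfies the *$L$-Lipschitz condition* on $C_r(x_0)$ if
$$\|T(x\cdot\exp u)-T(x)\|\le L\|u\|\quad\text{whenever }\varrho(x_0,x)+\|u\|<r.$$

By telescoping, this implies $\|T(x)-T(x_0)\|\le L\varrho(x_0,x)$ on $C_r(x_0)$. The condition holds if $T$ is $C^1$ and $\|D_uT\|\le L\|u\|$ on $C_r(x_0)$.

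Whenever $H_0:=H_{x_0}$ is invertible, we set $\beta:=\|H_0^{-1}f(x_0)\|$.

**Definition 2.2.** A number $\lambda\in(0,\frac12]$ is *admissible* if the following holds for all $\phi$, $x_0$ and $L>0$. If $H_0$ is invertible, $H_0^{-1}H$ satisfies the $L$-Lipschitz condition on $C_{1/L}(x_0)$, and $L\beta\le\lambda$, then the sequence (1.2) is well-defined and converges to a critical point $x^*$ with $\varrho(x_0,x^*)\le2\beta$.

The *Kantorovich constant* $\kappa(G)$ is the supremum of the admissible numbers, or $0$ if there are none. The constant $\kappa_+(G)$ is defined in the same way with $H_0$ restricted to be positive definite. Both refer to the given inner product and the given $\theta$.

The first lemma is a variant of Kahan's inequality [8]. We include its short proof.

**Lemma 2.1.** *Let $Y$ be a real square matrix of rank at most $d$, where $d\ge1$, whose eigenvalues lie on the imaginary axis. Then*
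$$\|Y\|\le m\|Y-Y^T\|,\qquad m:=\tfrac12+\lceil\log_2(2d)\rceil.\tag{2.2}$$

*Proof.* The sum of the ranges of $Y$ and $Y^T$ is invariant under both matrices, and both vanish on its orthogonal complement. So we may assume that $Y$ has order at most $2d$. After a unitary change of basis, $Y$ is upper triangular with imaginary diagonal. Put $K=Y-Y^*$. Then $Y$ is half the diagonal of $K$ plus the strictly upper triangular part of $K$. Repeated bisection of the index set writes the latter as a sum of at most $\lceil\log_2(2d)\rceil$ matrices. Each consists of submatrices of $K$ on disjoint rows and disjoint columns, and so has norm at most $\|K\|$. $\square$

The second lemma shows that the Lipschitz condition restricts the Hessian at the single point $x_0$.

**Lemma 2.2.** *Suppose that $H_0^{-1}H$ satisfies the $L$-Lipschitz condition on some ball about $x_0$, and let $J=\mathrm df_{x_0}$. Then, for all $u,v\in\mathfrak g$,*
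$$\big\|H_0^{-1}\big(J[u,v]+\theta\operatorname{ad}_u^TJv-\theta\operatorname{ad}_v^TJu\big)\big\|\le2L\|u\|\|v\|.\tag{2.3}$$

*Proof.* By (2.1) we have, in the sense of distributions,
$$D_u(Hv)-D_v(Hu)=\mathrm df[u,v]+\theta\operatorname{ad}_u^T\mathrm df\,v-\theta\operatorname{ad}_v^T\mathrm df\,u .$$
Near $x_0$ the mapping $H_0^{-1}H$ is Lipschitz, and $\|D_u(H_0^{-1}H)\|\le L\|u\|$ almost everywhere. So $H_0^{-1}$ times the left side has norm at most $2L\|u\|\|v\|$ almost everywhere near $x_0$. The right side is continuous, so the bound holds at $x_0$. $\square$

## 3 Convergence criteria

In this section $H_0$ is invertible. We assume $\beta>0$, since otherwise $x_0$ is a critical point and (1.2) is constant. The effect of the bracket is measured by

$$\Psi:=\max_{\|u\|\le1}\|H_0^{-1}\operatorname{ad}_u^TH_0\|.$$

**Theorem 3.1.** *Let $G$ be any Lie group. Suppose that $H_0^{-1}H$ satisfies the $L$-Lipschitz condition on $C_{2\beta}(x_0)$ and that*
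$$(L+\Psi)\beta\le\tfrac14.\tag{3.1}$$
*Then the sequence (1.2) is well-defined and converges to a critical point $x^*\in C_{2\beta}(x_0)$. Moreover,*
$$\varrho(x_n,x^*)\le2\beta\,\big(2(L+\Psi)\beta\big)^{2^n-1}\quad\text{for each }n=0,1,\dots.\tag{3.2}$$

*Proof.* Write $\Lambda=L+\Psi$ and $A(x)=H_0^{-1}H_x$. On $C_{2\beta}(x_0)$ we have $\|A-I\|\le\frac12$, hence $\|A\|\le\frac32$ and $\|A^{-1}\|\le2$. We show by induction that
$$\|v_{n+1}\|\le2\Lambda\|v_n\|^2\le\tfrac12\|v_n\|.\tag{3.3}$$
Suppose that $v_0,\dots,v_n$ are defined and that (3.3) holds for smaller indices. Put $v=v_n$ and $c(t)=x_n\cdot\exp tv$ for $t\in[0,1]$. Then $\|v\|\le\beta$ and $\varrho(x_0,x_n)+\|v\|<2\beta$, so $v_{n+1}$ is defined.

Let $y(t)=H_0^{-1}f(c(t))$ and $\xi(t)=y(t)-(1-t)y(0)$. Since $y(0)=-A(x_n)v$, formula (2.1) gives
$$\xi'(t)=\big(A(c(t))-A(x_n)\big)v+\theta H_0^{-1}\operatorname{ad}_v^TH_0\big((1-t)y(0)+\xi(t)\big).$$
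As $\xi(0)=0$ and $\|y(0)\|\le\frac32\|v\|$, Gronwall's inequality yields
$$\|y(1)\|=\|\xi(1)\|\le\tfrac12e^{\Psi\|v\|}\big(L+\tfrac32\Psi\big)\|v\|^2\le\tfrac34e^{1/4}\Lambda\|v\|^2\le\Lambda\|v\|^2.$$
Since $v_{n+1}=-A(x_{n+1})^{-1}y(1)$, this proves (3.3).

It follows that $\|v_n\|\le\beta(2\Lambda\beta)^{2^n-1}$ and $\sum\|v_n\|<2\beta$. Hence $x_n$ converges to some $x^*\in C_{2\beta}(x_0)$, with $\varrho(x_n,x^*)\le2\|v_n\|$. Finally, $\|H_0^{-1}f(x_n)\|\le\frac32\|v_n\|\to0$, so $f(x^*)=0$. $\square$

The obvious bound for $\Psi$ is $\mu$ times the condition number of $H_0$. The main point of this section is that, for invariant inner products and positive definite $H_0$, the condition number can be eliminated. Recall that $m$ is defined in (2.2).

**Lemma 3.1.** *Let $\mathfrak g$ be non-Abelian with an invariant inner product, and let $H_0$ be positive definite. Suppose that $H_0^{-1}H$ satisfies the $L$-Lipschitz condition on some ball about $x_0$. Put $S=S_{x_0}$ and $\Gamma=m(4L+2\mu)$. If $\Gamma\beta\le\frac1{11}$, then*
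$$\|S^{-1}H_0-I\|\le\tfrac14\quad\text{and}\quad\Psi\le\tfrac52\Gamma.$$

*Proof.* Let $N=\operatorname{ad}_{f(x_0)}$. By invariance, $\operatorname{ad}_v^Tf(x_0)=Nv$. Hence (2.1) gives $J=S+\frac12N$ and $H_0=S-\tau N$. For $k\in\mathfrak g$ put
$$\nu(k)=\|Sk\|+\|Nk\|,$$
so that $\|H_0^Tk\|\le\nu(k)$.

*Step 1: a bound for $S\operatorname{ad}_k$.* Since $N$ is a derivation, the vector to which $H_0^{-1}$ is applied in (2.3) equals
$$S[u,v]-\theta\big([u,Sv]+[Su,v]\big)+\tfrac{1-\theta}2N[u,v].$$
By (2.3), its inner product with $k$ has modulus at most $2L\nu(k)\|u\|\|v\|$. Invariance gives
$$\langle k,[u,Sv]+[Su,v]\rangle=\langle(S\operatorname{ad}_k+\operatorname{ad}_kS)u,v\rangle .$$
The other two terms together contribute at most $\mu\nu(k)\|u\|\|v\|$. Therefore
$$\theta\|S\operatorname{ad}_k+\operatorname{ad}_kS\|\le(2L+\mu)\nu(k).$$
The operator $Y=S\operatorname{ad}_k$ has rank at most $d$ and is similar to the skew-symmetric operator $S^{1/2}\operatorname{ad}_kS^{1/2}$. Also $Y^T=-\operatorname{ad}_kS$. Since $\theta\ge\frac12$, Lemma 2.1 gives
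$$\|S\operatorname{ad}_k\|=\|\operatorname{ad}_kS\|\le\Gamma\nu(k)\quad\text{for each }k\in\mathfrak g.\tag{3.4}$$

*Step 2: $S$ dominates $N$.* We claim that
$$\|Nk\|\le\tfrac12\|Sk\|\quad\text{for each }k\in\mathfrak g.\tag{3.5}$$
Let $X=H_0^{-1}f(x_0)$, $Z=\operatorname{ad}_X$ and $\eta=\Gamma\beta$. Since $d\ge3$, we have $m\ge\frac72$, and so $\|Z\|\le\mu\beta\le\eta/7$. The equation $f(x_0)=H_0X$ reads $f(x_0)=SX+\tau[X,f(x_0)]$. Applying $\operatorname{ad}$ gives
$$N=\operatorname{ad}_{SX}+\tau(ZN-NZ).$$
Hence the vector $k'=\tau Zk$ satisfies
$$Nk'=-Nk-\operatorname{ad}_kSX+\tau ZNk,\qquad Sk'=-\tau S\operatorname{ad}_kX.$$
By (3.4),
$$\|Nk'\|\ge\|Nk\|-\tfrac{15}{14}\eta\,\nu(k),\qquad\|Sk'\|\le\tfrac12\eta\,\nu(k).$$

Suppose that $k$ violates (3.5), so that $\nu(k)<3\|Nk\|$. As $\eta\le\frac1{11}$, we obtain
$$\|Nk'\|\ge\tfrac12\|Nk\|>0,\qquad\|Sk'\|\le\tfrac3{22}\|Nk\|<2\|Nk'\|.$$
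Thus $k'$ also violates (3.5). By induction, $\|N(\tau Z)^jk\|\ge2^{-j}\|Nk\|$ for all $j$. This is impossible because $\|\tau Z\|<\frac12$. The claim is proved.

*Step 3: conclusion.* By (3.5), $\|S^{-1}N\|=\|NS^{-1}\|\le\frac12$, which gives the first assertion. Also $\nu(k)\le\frac32\|Sk\|$. For $u,y,z\in\mathfrak g$ and $k=S^{-1}z$, estimate (3.4) now gives
$$|\langle S^{-1}\operatorname{ad}_uSy,z\rangle|=|\langle S\operatorname{ad}_ku,y\rangle|\le\tfrac32\Gamma\|u\|\|y\|\|z\|.$$
Consequently
$$\Psi\le\|H_0^{-1}S\|\cdot\tfrac32\Gamma\cdot\|S^{-1}H_0\|\le\tfrac43\cdot\tfrac32\Gamma\cdot\tfrac54=\tfrac52\Gamma.\qquad\square$$

**Theorem 3.2.** *Let $\mathfrak g$ be non-Abelian with an invariant inner product, and let $H_0$ be positive definite. Suppose that $H_0^{-1}H$ satisfies the $L$-Lipschitz condition on $C_{2\beta}(x_0)$ and that*
$$22\,m\,(2L+\mu)\beta\le1.\tag{3.6}$$
*Then (3.1) and the conclusions of Theorem 3.1 hold, and $x^*$ is a strict local minimizer of $\phi$.*

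*Proof.* Condition (3.6) says that $\Gamma\beta\le\frac1{11}$. Since $L\le\Gamma/14$, Lemma 3.1 gives $(L+\Psi)\beta\le\frac{18}7\cdot\frac1{11}<\frac14$. So Theorem 3.1 applies.

By (2.1), $H_{x^*}=S_{x^*}$ is symmetric. From $\|H_0^{-1}H_{x^*}-I\|\le\frac12$ and Lemma 3.1 we get $\|S^{-1}H_{x^*}-I\|\le\frac14+\frac54\cdot\frac12<1$. Thus the segment from $S$ to $H_{x^*}$ consists of invertible symmetric operators, and $H_{x^*}$ is positive definite. $\square$

When the Lipschitz condition holds on $C_{1/L}(x_0)$, the term $\mu$ in (3.6) is controlled by $L$.

**Lemma 3.2.** *Let the inner product be invariant and let $H_0$ be positive definite. If $H_0^{-1}H$ satisfies the $L$-Lipschitz condition on $C_{1/L}(x_0)$, then $\mu\le2\pi L$.*

*Proof.* Suppose that $\mu>2\pi L$. Choose unit vectors $u,v,w$ maximizing the alternating form $\langle[u,v],w\rangle$. Then $[u,v]=\mu w$, $[v,w]=\mu u$ and $[w,u]=\mu v$. These vectors span a copy of $\mathfrak{su}(2)$. Since $SU(2)$ is simply connected, the inclusion integrates to a homomorphism, and so $\exp(4\pi u/\mu)=e$.

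The closed curve $c(t)=x_0\cdot\exp tu$, $|t|\le2\pi/\mu$, lies in $C_{1/L}(x_0)$. The average $\bar H$ of $H_{c(t)}$ therefore satisfies $\|H_0^{-1}\bar H-I\|<1$. Hence every operator on the segment from $H_0$ to $\bar H$ is invertible.

If $\theta=1$, then $H_{c(t)}^Tu=(f\circ c)'(t)$, so $\bar H^Tu=0$, a contradiction. If $\theta=\frac12$, the segment consists of symmetric operators, so $\bar H$ is positive definite. But $\langle\bar Hu,u\rangle$ is the average of $(\phi\circ c)''$, which is zero. This is again a contradiction. $\square$

**Corollary 3.1.** *If $\mathfrak g$ is non-Abelian and the inner product is invariant, then $\kappa_+(G)\ge1/(700\log d)$.*

*Proof.* By Lemma 3.2, the left side of (3.6) is at most $183\,mL\beta$. Since $d\ge3$, we have $m\le\frac52+\log_2d\le3.72\log d$. So $L\beta\le1/(700\log d)$ implies (3.6), and it also implies $2\beta\le1/L$. $\square$

**Corollary 3.2.** *If $\mathfrak g$ is compact and non-Abelian, then $\kappa_+(G)>0$ for every inner product.*

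*Proof.* Choose an invariant inner product, and mark the associated quantities with primes. Take $c\ge1$ with $c^{-1}\|u\|\le\|u\|'\le c\|u\|$. A change of inner product replaces $f$, $H$ and $\operatorname{ad}_u^T$ by $P^{-1}f$, $P^{-1}H$ and $P^{-1}\operatorname{ad}_u^TP$, for a fixed operator $P$. It therefore preserves $H_0^{-1}H$, $H_0^{-1}f$, $H_0^{-1}\operatorname{ad}_u^TH_0$ and the positive definiteness of $H_0$.

Under the hypotheses of Definition 2.2, the $L'$-Lipschitz condition thus holds on $C'_{1/L'}(x_0)$ with $L'=c^3L$. Moreover $\beta'\le c\beta$ and $\Psi\le c^3\Psi'$. Lemma 3.2 gives $\Gamma'\le17mc^3L$. If $L\beta$ is below a positive constant depending only on $m$ and $c$, then Lemma 3.1 gives $\Psi\le43mc^6L$, and (3.1) holds. Now apply Theorem 3.1 with the original inner product. $\square$

**Remark 3.1.** For $\theta=1$, the mapping $F(x)=\operatorname{Ad}_{x^{-1}}^Tf(x)$ satisfies $\mathrm dF_x=\operatorname{Ad}_{x^{-1}}^TH_x$, by (2.1). So Mahony's method is the Owren–Welfert method for the right-trivialized gradient $F$. The criterion $L\beta\le\frac12$ of [16, Theorem 3.1] does apply to it if the Lipschitz condition is imposed on $\mathrm dF_{x_0}^{-1}\mathrm dF$ in place of $H_0^{-1}H$.

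## 4 Counterexamples and the Kantorovich constants

We call $(k,B)$ a *test pair* if $k\in\mathfrak g$ is nonzero and $B$ is a symmetric operator with $Bk=0$. For such a pair we write

$$Y=B\operatorname{ad}_k,\qquad Y_\pm=\tfrac12(Y\pm Y^T).$$

Note that $Yk=Y^Tk=0$. The functions constructed below have Hessians close to $B$. Their Lipschitz constant depends on $Y_-$, whereas the location of their critical points depends on $Y_+$.

**Lemma 4.1.** *Let $(k,B)$ be a test pair, and let $\lambda,R>0$ satisfy*
$$2R\|Y_-\|<\lambda\|Y_+\|.\tag{4.1}$$
*For each sufficiently small $\varepsilon>0$ there is a smooth function $\phi$ on $G$ such that, with $x_0=e$ and $L=\lambda/\varepsilon$:*

*(a) $H_0$ is invertible, $\beta=\varepsilon$, and $H_0$ is positive definite if $B$ is positive semidefinite;*

*(b) $H_0^{-1}H$ satisfies the $L$-Lipschitz condition on $C_{1/L}(e)$;*

*(c) $\phi$ has no critical point in $K=\{x:\varrho(e,x)\le R\beta\}$.*

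*Moreover, after a smooth change of $\phi$ outside $K$ if necessary, (1.2) does not produce a sequence converging to a critical point.*

*Proof.* Normalize $\|k\|=1$. Adding to $B$ a small positive multiple of the orthogonal projection onto $k^\perp$ preserves (4.1) and semidefiniteness. So we may assume that $\ker B=\mathbb Rk$.

Let $X$ be a unit eigenvector of $Y_+$ whose eigenvalue $b=\langle YX,X\rangle$ satisfies $|b|=\|Y_+\|>0$. Then $X\perp k$. By (4.1) we can choose $\sigma>0$ such that
$$\frac{\theta\|Y_-\|}{\sigma}<\lambda\quad\text{and}\quad\frac{\theta|b|}{2\sigma}>R.\tag{4.2}$$
For small $\varepsilon\ge0$ put
$$B_\varepsilon=B+\varepsilon\sigma kk^T,\qquad g_\varepsilon=-\varepsilon\big(I-\tau\varepsilon\operatorname{ad}_X^T\big)^{-1}BX .$$
Define $\phi=\phi_\varepsilon$ near $e$ by
$$\phi_\varepsilon(\exp z)=\langle g_\varepsilon,z\rangle+\tfrac12\langle B_\varepsilon z,z\rangle+p(z),\qquad p(z)=\tfrac{1-\theta}2\langle k,z\rangle\langle Yz,z\rangle,\tag{4.3}$$
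and extend it to $G$ by a fixed cutoff function.

(a) By (2.1), $H_0v=B_\varepsilon v-\tau\operatorname{ad}_v^Tg_\varepsilon$. Its symmetric part $B_\varepsilon$ is positive definite if $B$ is positive semidefinite. With respect to $k^\perp\oplus\mathbb Rk$,
$$H_0=\begin{pmatrix}B|_{k^\perp}+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon\sigma\end{pmatrix}.$$
The Schur complement of the upper left block is $\varepsilon\sigma+O(\varepsilon^2)$. Hence $H_0$ is invertible for small $\varepsilon>0$, and
$$\varepsilon H_0^{-1}\to\sigma^{-1}kk^T\quad\text{as }\varepsilon\to0.\tag{4.4}$$
The definition of $g_\varepsilon$ gives $H_0(\varepsilon X)=-g_\varepsilon$, so $\beta=\varepsilon$.

(b) Apply the Baker–Campbell–Hausdorff formula to $\exp(t_1u)\exp(t_2w)\exp(t_3v)$ and take the coefficient of $t_1t_2t_3$ in (4.3) with $\varepsilon=0$. This gives
$$D_uD_wD_v\phi_0(e)=\tfrac12\big(\langle B[u,w],v\rangle+\langle B[u,v],w\rangle+\langle B[w,v],u\rangle\big)+p'''(u,w,v).$$
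We have $p'''(u,k,v)=(1-\theta)\langle Y_+u,v\rangle$. Therefore
$$D_uD_kD_v\phi_0(e)=-\langle Y_-u,v\rangle+(1-\theta)\langle Y_+u,v\rangle,\qquad D_uD_vD_k\phi_0(e)=-\theta\langle Y_+u,v\rangle.$$
In the combination (1.1) the terms with $Y_+$ cancel. Thus the Hessian of $\phi_0$ satisfies
$$\langle(D_uH)_ev,k\rangle=-\theta\langle Y_-u,v\rangle .$$
As $\varepsilon\to0$, we have $\phi_\varepsilon\to\phi_0$ in $C^3$, and $C_{\varepsilon/\lambda}(e)$ shrinks to $e$. By (4.4) and (4.2), the Hessian of $\phi_\varepsilon$ satisfies
$$\sup_{x\in C_{\varepsilon/\lambda}(e),\ \|u\|=1}\varepsilon\|H_0^{-1}(D_uH)_x\|\longrightarrow\frac{\theta\|Y_-\|}{\sigma}<\lambda .$$
This proves (b).

(c) Suppose that $K$ contains a critical point for a sequence of values $\varepsilon\to0$. Write this point as $\exp(\varepsilon z_\varepsilon)$. Since $\varrho$ is at least the Riemannian distance, $\|z_\varepsilon\|\le R+o(1)$. Passing to a subsequence, let $z_\varepsilon\to z$ with $\|z\|\le R$. By (4.3),
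$$g_\varepsilon+\varepsilon B_\varepsilon z_\varepsilon+\varepsilon^2\nabla p(z_\varepsilon)=0.\tag{4.5}$$
Dividing by $\varepsilon$ and passing to the limit gives $Bz=BX$. Hence $z=X+sk$ with $|s|\le R$, and $\langle Yz,z\rangle=b$. Next,
$$\langle g_\varepsilon,k\rangle=-\tau\varepsilon^2\langle BX,[X,k]\rangle+O(\varepsilon^3)=\tau\varepsilon^2b+O(\varepsilon^3).$$
Take the inner product of (4.5) with $k$, divide by $\varepsilon^2$, and pass to the limit. We obtain
$$0=\tau b+\sigma s+\tfrac{1-\theta}2b=\sigma s+\tfrac\theta2b.$$
By (4.2), $|s|>R$, a contradiction.

For the last assertion, suppose that (1.2) does converge to a critical point. By (c), there is a first index $n\ge1$ with $x_n\notin K$. Put $v=v_{n-1}\ne0$. By changing $\phi$ in a small neighborhood of $x_n$ away from $K$, we can prescribe $f(x_n)$ and $S_{x_n}$ freely. Choose $f(x_n)=v$ and a symmetric $S_{x_n}$ with $S_{x_n}v=v+\tau\operatorname{ad}_v^Tv$. Then $H_{x_n}v=v$ by (2.1). Adding to $S_{x_n}$ a large multiple of the projection onto $v^\perp$ makes $H_{x_n}$ invertible. Now $v_n=-v$, so the iterates alternate between the distinct points $x_{n-1}$ and $x_n$. $\square$

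It remains to find test pairs for which $Y_-$ is small compared with $Y_+$. Part (iii) below adapts the use of Hilbert's matrix and geometrically spaced weights in McIntosh's commutator example [13].

**Lemma 4.2.** *There is a test pair with $\|Y_-\|<\gamma\|Y_+\|$ in each of the following cases:*

*(i) $\mathfrak g$ is not compact, and $\gamma>0$;*

*(ii) $\mathfrak g$ is compact and non-Abelian, and $\gamma>0$;*

*(iii) the inner product is invariant, $[\mathfrak g,\mathfrak g]$ has rank $\ell\ge3$, and $\gamma>\pi/(\log\ell-1)$.*

*In cases (i) and (iii), $B$ can be taken positive semidefinite.*

*Proof.* (i) We first find $k$ such that $\operatorname{ad}_k$ is nilpotent and nonzero. If the nilradical is not central, any of its noncentral elements will do. Otherwise the derived algebra of the radical, which lies in the nilradical, is central. The radical is then nilpotent and hence equals the center. So $\mathfrak g$ is the direct sum of its center and a noncompact semisimple algebra, and the latter contains a nonzero nilpotent element.

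Suppose that $k\in[\mathfrak g,k]$, say $[h,k]=k$. Then $\operatorname{ad}_h^Tz=z$ for some $z\ne0$, and $\langle z,h\rangle=\langle z,[h,h]\rangle=0$. The test pair $(h,zz^T)$ has $Y=zz^T$, so $Y_-=0\ne Y_+$.

Suppose now that $k\notin[\mathfrak g,k]$, and put $M=\operatorname{ad}_k^T$. Choose $a$ with $q:=Ma\ne0$ and $Mq=0$. Then $q\perp k$. Since $k\notin(\ker M)^\perp$, we can add an element of $\ker M$ to $a$ so that also $a\perp k$. For $z=q+\delta a$, the test pair $(k,zz^T)$ has
$$Y=z(Mz)^T=\delta qq^T+\delta^2aq^T.$$
Hence $\|Y_-\|/\|Y_+\|\to0$ as $\delta\to0$.

(ii) Take a noncentral $k$ and work in an orthonormal basis. Since $\operatorname{ad}_k$ is nonzero and diagonalizable over $\mathbb C$, there are $\zeta\ne0$ and a complex vector $w\ne0$ with $\operatorname{ad}_k^Tw=\zeta w$. Then $w^Tk=0$. For $B=\operatorname{Re}(c\,ww^T)$ we get $Y=\operatorname{Re}(c\zeta\,ww^T)$. This is symmetric, and it is nonzero for a suitable $c\in\mathbb C$.

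(iii) Let $\alpha_1,\dots,\alpha_\ell$ be simple roots of $[\mathfrak g,\mathfrak g]$, regarded as real linear forms on a Cartan subalgebra. For $t>1$, choose $k$ in this subalgebra with $\alpha_j(k)=t^j$. Let $V$ be the orthogonal sum of the corresponding real root planes. Then $k\perp V$, and $V$ can be identified isometrically with $\mathbb C^\ell$ so that $\operatorname{ad}_k$ acts as $i\Theta$, where $\Theta=\operatorname{diag}(t,\dots,t^\ell)$. Define
$$Q_{jl}=\frac1{2\pi}\int_0^{2\pi}s\,e^{-i(l-j)s}\,ds=\begin{cases}\pi,&j=l,\\ i/(l-j),&j\ne l.\end{cases}$$
The integral shows that $Q$ is Hermitian with $0\le Q\le2\pi I$. Let $B$ vanish on $V^\perp$, and on $V$ let
$$B=\int_0^\infty e^{-s\Theta}Qe^{-s\Theta}\,ds,\quad\text{that is,}\quad B_{jl}=\frac{Q_{jl}}{t^j+t^l}.$$
Then $B$ is positive semidefinite, $Bk=0$, and $Y$ vanishes on $V^\perp$. On $V$,
$$2Y_-=i(B\Theta+\Theta B)=iQ,\qquad 2Y_+=i(B\Theta-\Theta B).$$
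In particular, $\|Y_-\|\le\pi$. As $t\to\infty$, the matrix $2Y_+$ tends to the matrix with zero diagonal and off-diagonal entries $-1/|l-j|$. Testing on $(1,\dots,1)$ gives
$$\lim_{t\to\infty}\|Y_+\|\ge\frac1{2\ell}\sum_{j\ne l}\frac1{|l-j|}=\sum_{j=2}^\ell\frac1j\ge\log\ell-1.$$
So a sufficiently large $t$ gives the required pair. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $G$ be a Lie group with an inner product on $\mathfrak g$, and let $\theta\in\{\frac12,1\}$.*

*(i) $\kappa(G)=\frac12$ if $\mathfrak g$ is Abelian, and $\kappa(G)=0$ otherwise.*

*(ii) $\kappa_+(G)>0$ if and only if $\mathfrak g$ is compact.*

*(iii) If $\mathfrak g$ is non-Abelian and the inner product is invariant, then, with $d=\dim[\mathfrak g,\mathfrak g]$,*
$$\frac1{700\log d}\le\kappa_+(G)\le\frac{30}{\log d}.$$

*Moreover, if one of the two constants is zero, then for each $\lambda\in(0,\frac12]$ there is a smooth $\phi$ that satisfies the corresponding hypotheses with $L\beta=\lambda$ and for which (1.2) does not produce a sequence converging to any critical point.*

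*Proof.* If $\mathfrak g$ is Abelian, then (1.2) is the classical Newton method for $z\mapsto\phi(x_0\cdot\exp z)$. Kantorovich's theorem gives $\kappa(G)=\kappa_+(G)=\frac12$.

Let $\mathfrak g$ be non-Abelian and $\lambda\in(0,\frac12]$. Put $R=1/\lambda\ge2$. By Lemma 4.2(i) or (ii), some test pair satisfies (4.1), and $B$ can be taken positive semidefinite if $\mathfrak g$ is not compact. Apply Lemma 4.1. Since $K\supseteq C_{1/L}(e)$, the change of $\phi$ outside $K$ preserves (a) and (b). This proves (i) and the necessity in (ii). Corollary 3.2 gives the sufficiency in (ii). The examples just constructed therefore cover all cases in which a constant is zero, which proves the last assertion.

The lower bound in (iii) is Corollary 3.1. For the upper bound we may assume $\log d>60$, since $\kappa_+(G)\le\frac12$. By the classification of simple Lie algebras, the rank $\ell$ of $[\mathfrak g,\mathfrak g]$ satisfies $d\le4\ell^2$. Hence
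$$\log\ell-1\ge\tfrac12\log d-1.7\ge0.47\log d.$$
So $\lambda=30/\log d$ satisfies $\lambda/4>\pi/(\log\ell-1)$. By Lemma 4.2(iii), condition (4.1) holds with $R=2$ and a positive semidefinite $B$. Lemma 4.1 shows that neither $\lambda$ nor any larger number is admissible for positive definite $H_0$. $\square$

The following example shows, in closed form, that the hypotheses of the first assertion of [16, Theorem 4.1] do not even imply the existence of a critical point.

**Example 4.1.** Let $\theta=1$, and let $G=\mathbb R^2$ with the product $(s,b)(s',b')=(s+s',b+e^sb')$. Take the left invariant fields $D_1=\partial_s$ and $D_2=e^s\partial_b$ to be orthonormal. For $0<\delta\le\frac1{100}$, let
$$\phi(s,b)=\tfrac12\big(e^{-s}b^2+\delta^5e^{s/\delta}\big),\qquad x_0=(0,\delta^2).$$
With $h=\frac12(e^{-s}b^2+\delta^3e^{s/\delta})$, we have
$$f=\begin{pmatrix}\frac12(\delta^4e^{s/\delta}-e^{-s}b^2)\\ b\end{pmatrix},\qquad H=\begin{pmatrix}h&0\\-b&e^s\end{pmatrix}.$$
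Clearly $f$ has no zero on $G$. At $x_0$ we have $f=(0,\delta^2)^T$ and $h=\frac12\delta^3(1+\delta)$. So $H_0$ is positive definite and $\beta=\delta^2$. The first column of $H_0^{-1}$ has norm at most $2\delta^{-3}$, and the second is $(0,1)^T$.

On $C_{2\beta}(x_0)$ we have $|s|\le2\delta^2$ and $|b|\le3.001\delta^2$. Hence $|D_1h|\le0.52\delta^2$ and $|D_2h|=|b|\le3.001\delta^2$. For a unit vector $u$, the two rows of $D_uH$ thus have norms at most $3.1\delta^2$ and $e^s$. Therefore
$$\|H_0^{-1}D_uH\|\le6.2/\delta+e^{2\delta^2}\le7/\delta=:L,\qquad L\beta=7\delta\le0.07 .$$
The Lipschitz condition holds on $C_{2\beta}(x_0)$. This contains the ball of radius $(1-\sqrt{1-2L\beta})/L$ used in [16].

**Remark 4.1.** The factor $m\asymp\log d$ in (3.6) is needed even if one asks only for convergence, with no bound on $\varrho(x_0,x^*)$. Indeed, take the examples used for Theorem 4.1(iii) and change them outside $K$ as in Lemma 4.1. The Lipschitz condition on $C_{2\beta}(e)$ is preserved, $L\beta=30/\log d$, and $\mu\beta$ is arbitrarily small.

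The numbers $700$ and $30$ have not been optimized. Theorem 4.1(iii) determines the order of $\kappa_+$, but not its value for a particular group such as $SO(3)$. Our counterexamples do not affect [16, Theorem 3.1], and we make no claim about the stronger Lipschitz condition [16, (4.10)].
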